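# MARKOV DECISION PROCESSES WITH SAMPLE PATH CONSTRAINTS: A SHARP THRESHOLD FOR STATIONARY POLICIES

Claude

*Autonomous unpublished manuscript*

We study Markov Decision Processes (MDPs) with infinitely many states in which several time-average costs must stay below given values with probability one. The question is when a policy that depends on the past can be replaced by a stationary policy. No recurrence, tightness or communication is assumed. The answer is given in terms of the *reserve* of a policy, a bound on the amount by which its future costs can be expected to run over budget. For countably many states and finitely many actions, we prove that if the reserve at epoch $n$ is $o(\sqrt{n/\log\log n})$, then for every $\epsilon>0$ some stationary policy meets all of the constraints to within $\epsilon$. An example with two constraints shows that $o$ cannot be replaced by $O$. As a consequence, the theorem of Ross and Varadarajan on nearly optimal stationary policies extends to countable MDPs whose unconstrained Lagrangian problems have a constant gain and a bias growing more slowly than this rate. When the reserve is bounded, the state and action spaces may be arbitrary Borel spaces, and the stationary policy is explicit.

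*Subject classifications:* Dynamic programming, Markov infinite state: time-average case. Probability: sample-path constraints, iterated logarithm.

---

A controller observes a state process $\{X_m\}$, chooses actions $\{A_m\}$ according to a policy $\mathbf u$, and must satisfy the sample-path constraints

$$P_{\mathbf u}\Big(\limsup_{n\to\infty}\frac1n\sum_{m=1}^n c^i(X_m,A_m)\le\alpha_i\Big)=1,\qquad i=1,\dots,I. \tag{1}$$

A guaranteed level of long-run reward is one more constraint of this form. Ross and Varadarajan (1989) showed that memory is of little use for such problems in a finite communicating MDP. If the constraints can be met (strictly, when $I>1$), then a stationary policy meets them and earns nearly the largest possible reward. Our purpose is to determine how far this principle extends when the state space is infinite.

The finite case is well understood; see Ross and Varadarajan (1991) for multichain MDPs and Brázdil et al. (2014) for multiple objectives. For countable state spaces, Altman and Shwartz (1991), Borkar (1994) and Altman (1999) obtain stationary policies under recurrence assumptions combined with tightness or growth conditions. For Borel spaces, Hernández-Lerma, González-Hernández and López-Martínez (2003) and Yu (2019) assume strictly unbounded costs and optimize over the initial distribution as well. These approaches produce an invariant probability measure and read the policy from it. They do not apply when no such measure exists.

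Some assumption is needed, since stationary policies can fail to be nearly optimal even without constraints (S. M. Ross 1971; see also Mayr and Munday 2023). For a single criterion there is a classical assumption that does not involve recurrence: a bounded solution of the optimality equation yields an optimal stationary policy (Derman 1966). With several criteria, however, each Lagrange multiplier yields a different policy, and sharing time among these policies requires memory.

We show that the memory can be removed, and we find the exact growth rate at which this ceases to be true. Suppose that at every epoch $n$, whatever the past, the expected excess of cost over budget up to any later stopping time is at most $H_n$. If $H_n=o(n/\log\log n)$, the policy satisfies (1). Our main result, Theorem 1, states that if

$$H_n=o\Big(\sqrt{n/\log\log n}\Big), \tag{2}$$

then a *stationary* policy satisfies (1) to within any $\epsilon>0$. It also states that this is false with $O$ in place of $o$. The hypothesis concerns a single policy, and nothing is assumed about the law of motion.

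The square root arises because a policy with memory can cross a path of length $H$ in both directions in time of order $H$, whereas a stationary policy needs time of order $H^2$. This effect is known for the mixing of lifted finite Markov chains (Chen, Lovász and Pak 1999; Diaconis, Holmes and Neal 2000), and a related inequality for empirical averages appears in S. Chatterjee (2023). Our construction borrows the nearest-point rule of Blackwell (1956). Blackwell applies the rule to the accumulated past payoff. We apply it to a vector that depends only on the current state, obtained from a fixed point as in the theory of stationary equilibria (Fink 1964). The main work is to bound this vector by a maximum principle on the histories of the given policy.

Section 1 introduces the model and reserves. Section 2 gives the example at the threshold. The stationary policy is constructed in Section 3 and analyzed in Section 4. Section 5 treats the optimization problem. Section 6 treats bounded reserves on general spaces, with an application to partial observation. Open questions are collected in Section 7.

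## 1. THE MODEL

### 1.1. States, Actions and Policies

Except in Section 6, the state space $S$ is countable and the action space $B$ is finite. The law of motion is $P_{xax'}$ and the initial distribution is $\mathbf q$. A policy may be randomized and may depend on the entire past. It is *stationary* if it chooses action $a$ in state $x$ with a fixed probability $f_{xa}$.

Let $\mathcal F_n$ be the information available just before $A_n$ is chosen. It contains $X_1,A_1,\dots,X_n$ and possibly auxiliary variables, and the law of $X_{n+1}$ given $\mathcal F_n$ and $A_n$ is the law of motion.

The costs are bounded. We put $d^i:=c^i-\alpha_i$ and rescale so that $|d^i|\le1$; other bounded costs that arise below are handled by the same rescaling. Write

$$d^i_n:=d^i(X_n,A_n),\qquad Z^i_n:=d^i_1+\dots+d^i_n .$$

The Euclidean norm is $|\cdot|$, and inequalities between vectors hold componentwise.

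### 1.2. Reserves

**Definition 1.** A *reserve* for a policy $\mathbf u$ is a family of nonnegative, finite, $\mathcal F_n$-measurable random variables $W^i_n$ such that, for all $i$ and $n$,

$$E_{\mathbf u}[\,d^i_n+W^i_{n+1}\mid\mathcal F_n]\le W^i_n. \tag{3}$$

By optional stopping, $W_n^i$ dominates $E_{\mathbf u}[\sum_{m=n}^{\sigma-1}d^i_m\mid\mathcal F_n]$ for every bounded stopping time $\sigma\ge n$. Conversely, the essential supremum of these expectations is a reserve whenever it is finite. Conditioning a reserve on the history of states and actions preserves (3). We may therefore take $W^i_n$ to be a function of that history.

Put $g(t):=t/\log\log t$ for $t\ge16$, and $g(t):=g(16)$ for $t<16$. Both $g$ and $\sqrt g$ are nondecreasing and have Lipschitz constant at most 1.

**Definition 2.** A nonnegative sequence $H_n$ is *subcritical* if $H_n=o(\sqrt{g(n)})$. A reserve is *subcritical* if for each $x$ there is a subcritical sequence $H_n(x)$ such that $W^i_n\le H_n(X_1)$ almost surely for all $i$ and $n$.

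Reserves arise naturally when the constraints are met in expectation over successive review periods.

**Lemma 1.** (i) *For a subcritical sequence $H_n$ and $\delta>0$, there is a subcritical sequence $\hat H_n\ge H_n$ with $0\le\hat H_{n+1}-\hat H_n\le\delta$.*

(ii) *Let $n_1<n_2<\cdots$ be epochs that depend only on $X_1$, and suppose that*

$$E_{\mathbf u}\Big[\sum_{m=n_k}^{n_{k+1}-1}d^i_m\,\Big|\,\mathcal F_{n_k}\Big]\le0\quad\text{for all } i,k.$$

*If $n_{k+1}-n_k=o(\sqrt{g(n_k)})$, then for each $\delta>0$ the policy has a subcritical reserve for the costs $d^i-\delta$. If $n_1=1$ and $n_{k+1}-n_k\le T$ for all $k$, then it has a reserve for the costs $d^i$ that is bounded by $2T$.*

**Proof.** For i, take $\hat H_n:=\sup_j\{H_j-\delta(j-n)^+\}$. For each $\eta\in(0,\delta]$ there is a constant $C$ such that

$$H_j\le C+\eta\sqrt{g(j)}\le C+\eta\sqrt{g(n)}+\delta(j-n)^+\quad\text{for all } j,n.$$

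Hence $\hat H_n$ is subcritical. The other properties are immediate.

For ii, let $H_n$ be the length of the period containing $n$, with $H_n=0$ for $n<n_1$. Put $W^i_n:=\hat H_n+n_1-n$ for $n<n_1$, put $W^i_{n_k}:=\hat H_{n_k}$, and put

$$W^i_n:=\hat H_n+E_{\mathbf u}\Big[\sum_{m=n}^{n_{k+1}-1}d^i_m\,\Big|\,\mathcal F_n\Big]\quad\text{for } n_k<n<n_{k+1}.$$

Then $0\le W^i_n\le2\hat H_n+n_1$, and (3) holds for $d^i-\delta$. In the bounded case, use $\hat H_n\equiv T$ and $\delta=0$. ∎

### 1.3. Facts

We use three standard results.

**Fact 1** (Ville's inequality). If $V_0,V_1,\dots$ is a nonnegative supermartingale, then $P(\sup_nV_n\ge t)\le E[V_0]/t$ for $t>0$.

**Fact 2** (Schauder–Tychonoff). A continuous map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.

**Fact 3** (Lévy's Borel–Cantelli lemma). Let $\{\mathcal G_k\}$ be a filtration and let $E_k\in\mathcal G_{k+1}$. Then infinitely many $E_k$ occur, almost surely on the event $\sum_kP(E_k\mid\mathcal G_k)=\infty$.

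We also use the inequality $e^s\le1+s+s^2$, which is valid for $s\le1$.

## 2. THE TWO CLASSES OF POLICIES COMPARED

A policy can have a large reserve and still meet the constraints.

**Proposition 1.** *Suppose that $\mathbf u$ has a reserve with $W^i_n\le H_n(X_1)$, where $H_n(x)=o(g(n))$ for each $x$. Then $\mathbf u$ satisfies* (1).

**Proof.** Condition on $X_1$ and omit the index $i$. We may assume that $H_n\ge1$ is nondecreasing. Fix $\epsilon\in(0,1]$ and $m$, and put $H:=H_{m+1}$ and $\theta:=\epsilon/(3H)$. For $n\le m$,

$$E_{\mathbf u}[e^{\theta d_n}(1+\theta W_{n+1})\mid\mathcal F_n]\le1+\theta W_n+3\theta^2H\le e^{\theta\epsilon}(1+\theta W_n).$$

Thus $e^{\theta(Z_n-\epsilon n)}(1+\theta W_{n+1})$, $0\le n\le m$, is a supermartingale. By Fact 1,

$$P_{\mathbf u}\Big(\max_{n\le m}Z_n\ge2\epsilon m\Big)\le2\exp\big(-\epsilon^2m/(3H_{m+1})\big).$$

These bounds are summable along $m=2^k$. Hence $\limsup Z_n/n\le4\epsilon$ almost surely, and $\epsilon$ is arbitrary. ∎

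We next show that stationary policies can fail at the square root of this rate. The reason is contained in the following lemma.

**Lemma 2.** *Consider a Markov chain on $\{0,1,\dots,L\}$, $L\ge2$, whose steps have size at most 1. One of the two endpoints, say $e$, has the following property. Started at $e$, the chain avoids the opposite endpoint $\bar e$ for $n$ steps with probability at least $(1-2/L^2)^n$, for every $n$.*

**Proof.** If some step between neighbors has probability zero, then one endpoint cannot be reached from the other. Otherwise the transition matrix $P$ is irreducible and reversible with respect to its equilibrium vector $\pi$. Let $\varphi(j):=|j-\bar e|/L$. Since $\varphi^2+(1-\varphi)^2\ge1/2$, we can choose $\bar e$ so that $\|\varphi\|_\pi^2\ge1/4$. Then

$$\langle\varphi,P\varphi\rangle_\pi=\|\varphi\|^2_\pi-\tfrac12\sum_{j,j'}\pi_jP_{jj'}(\varphi(j)-\varphi(j'))^2\ge(1-2/L^2)\|\varphi\|_\pi^2 .$$

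As $\varphi(\bar e)=0$, the matrix obtained by deleting the state $\bar e$ has spectral radius at least $1-2/L^2$. Its $n$th power therefore has a row sum of at least $(1-2/L^2)^n$. These row sums are the probabilities of avoiding $\bar e$. The largest is that of $e$, because a path from $e$ to $\bar e$ passes through every other state. ∎

**Example 1.** The state space is divided into levels $k=10,11,\dots$. Level $k$ consists of a *corridor* of $4^k$ states followed by a *line* $\{0,1,\dots,L_k\}$, where

$$L_k:=\big\lceil80\cdot2^k/\sqrt{\log k}\,\big\rceil .$$

The process starts at the beginning of corridor 10. It passes through a corridor in $4^k$ epochs at no cost and enters the line at 0. In the line, the controller may step left, step right or stay. After each epoch in the line, with probability $4^{-k}$ regardless of the action, the process is moved instead to the beginning of the next corridor. The costs at position $j$ of the line are

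$$c^1=1(j\ne0),\qquad c^2=1(j\ne L_k),$$

and $\alpha_1=\alpha_2=2/3$.

**Proposition 2.** *In Example 1, some policy satisfies* (1) *and has a reserve with $W^i_n\le C\sqrt{g(n)}$ for a constant $C$. Under every stationary policy, with probability at least $1/2$, one of the two average costs has an upper limit of at least $0.9$.*

**Proof.** In line $k$, let the policy follow a periodic schedule: spend $2L_k$ epochs at one end, walk to the other end, spend $2L_k$ epochs there, and walk back. The period is $6L_k-2$, and each $d^i$ has a negative sum over a period.

In the line, let $W^i$ be the largest partial sum, the empty sum included, of the present and future values of $d^i$ along the uninterrupted schedule. Then $0\le W^i\le6L_k$. At the $j$th state of corridor $k$, let $W^i:=\min\{2(j-1)/3,\,6L_k\}$. This equals 0 at the first state, and it equals $6L_k$ at the last because $4^k\ge9L_k+1$. Hence (3) holds. A level $k>10$ is not entered before epoch $4^{k-1}$, and $L_k=O(\sqrt{g(4^{k-1})})$. This gives the bound on the reserve, and Proposition 1 gives (1).

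Now fix a stationary policy. Let $t_k$ be the epoch at which line $k$ is entered, and put $m:=4^{k+1}$. Since $E[t_k]\le2\cdot4^k$, we have $P(t_k\le m)\ge1/2$. Until it leaves the line, the position follows a chain as in Lemma 2, and the time spent in the line is independent of this chain.

Condition on $\mathcal F_{t_k}$ and suppose that $t_k\le m$. With probability at least

$$(1-4^{-k})^{420m}\,(1-2/L_k^2)^{400m}\ge e^{-3360}\exp(-1600m/L_k^2)\ge e^{-3360}/k,$$

the process stays in the line for $420m$ epochs and one of the following occurs.

(a) It does not visit $e$ during its first $20m$ epochs in the line.

(b) It first visits $e$ at an epoch $t<t_k+20m$ and avoids $\bar e$ during the next $400m$ epochs.

In case a, the cost that vanishes at $e$ has been zero at no more than $m$ of the first $t_k+20m-1$ epochs. In case b, the cost that vanishes at $\bar e$ has been zero at no more than $21m$ of the first $t+400m$ epochs. Let $E_k$ be the event that one of the average costs is at least $0.9$ at some epoch spent in line $k$. We have shown that

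$$P(E_k\mid\mathcal F_{t_k})\ge e^{-3360}\,k^{-1}\,1(t_k\le4^{k+1}).$$

The ratio of $\sum_{k\le K}k^{-1}1(t_k\le4^{k+1})$ to $\sum_{k\le K}k^{-1}$ lies in $[0,1]$ and has mean at least $1/2$. By Fatou's Lemma, its upper limit as $K\to\infty$ is positive with probability at least $1/2$. On that event the conditional probabilities have an infinite sum, and Fact 3 completes the proof. ∎

## 3. PRELIMINARY RESULTS

Throughout Sections 3 and 4, fix a policy $\mathbf u$ with a subcritical reserve, and fix $\epsilon\in(0,1]$. Define the nondecreasing functions

$$R(t):=\frac{\epsilon^2g(t)}{256},\qquad G(t):=\Big(\frac{\epsilon R(t)}{40I}\Big)^{1/2},$$

and put $\theta(t):=1/(16R(t))$.

By a *history* we mean a sequence $y=(x_1,a_1,\dots,x_n)$ that has positive probability under $\mathbf u$. We discard the states that occur in no history. Write $W(y)\in\mathbb R^I_+$ for the reserve after $y$. The *age* of $y$ is $\tau(y):=n+t(x_1)$, where the integers $t(x_1)$ are chosen so large that

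$$G(\tau(y))\ge4\quad\text{and}\quad W^i(y)\le\epsilon G(\tau(y))\quad\text{for all } y,i. \tag{4}$$

Such a choice is possible because the reserve is subcritical. At every age we have $R\ge40IG^2\ge160IG$.

A state may be visited at very different ages, and a stationary policy cannot tell these visits apart. Our first step is to arrange that the state nearly determines the age.

Let $N(x)$ be the least age of a history ending in $x$, and let $y_x$ be a history that attains it. Call a history $y$ ending in $x$ *fresh* if

$$\tau(y)\le N(x)+G(N(x)).$$

Let $B_x$ be the set of actions that $\mathbf u$ uses with positive probability after some fresh history ending in $x$. This set is nonempty because $y_x$ is fresh. If $a\in B_x$ and $P_{xax'}>0$, then

$$N(x')\le N(x)+G(N(x))+1. \tag{5}$$

For such transitions, define

$$D(x,x'):=\max\{N(x')-N(x),\,-G(N(x))\},$$

$$\xi^i(x,a,x'):=d^i(x,a)+\epsilon D(x,x')-2\epsilon .$$

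The modified costs $\xi^i$ charge for growth of $N$. For a fresh history $y$ ending in $x$, define the modified reserve

$$w^i(y):=W^i(y)+\epsilon(\tau(y)-N(x)).$$

From (4) and (5),

$$|\xi^i(x,a,x')|\le2G(N(x)),\qquad0\le w^i(y)\le2G(\tau(y)). \tag{6}$$

**Lemma 3.** *Let $y$ be a fresh history ending in $x$. Draw $a$ according to $\mathbf u$ and $x'$ according to the law of motion, and let $y':=(y,a,x')$. Put $y^*:=y'$ if $y'$ is fresh, and $y^*:=y_{x'}$ otherwise. Then $y^*$ is fresh, it ends in $x'$, it satisfies $\tau(y^*)\le\tau(y)+1$, and*

$$E[\xi^i(x,a,x')+w^i(y^*)]\le w^i(y)-\epsilon\quad\text{for all } i. \tag{7}$$

**Proof.** Only (7) needs proof. Write $N:=N(x)$, $N':=N(x')$ and $D:=D(x,x')$. We claim that

$$w^i(y^*)+\epsilon D\le W^i(y')+\epsilon(\tau(y')-N). \tag{8}$$

Suppose first that $y'$ is fresh, so that $N'\ge\tau(y')-G(N')>N-G(N')$. If $N'<N$, this gives $N'-N>-G(N)$. Hence $D=N'-N$ whether or not $N'<N$, and (8) holds with equality.

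Suppose next that $y'$ is not fresh. Then $w^i(y^*)=W^i(y_{x'})\le\epsilon G(N')$, so it suffices to show that $G(N')+D\le\tau(y')-N$. If $D=N'-N$, this follows from $\tau(y')>N'+G(N')$. Otherwise $D=-G(N)$ and $N'<N$, so that $G(N')+D\le0$. This proves (8).

Add $d^i(x,a)-2\epsilon$ to both sides of (8) and take expectations. Since $\tau(y')=\tau(y)+1$, inequality (3) gives (7). ∎

The second step is to construct a Lagrange multiplier that depends on the state. Let $\mathcal K$ be the set of functions $h:S\to\mathbb R^I_+$ such that $|h(x)|\le2R(N(x))$ for all $x$. For $h\in\mathcal K$ and $a\in B_x$, put

$$Y^i(x,a,x'):=\xi^i(x,a,x')+h^i(x')-h^i(x),$$

$$F^i(x,a):=\sum_{x'}P_{xax'}\Big[Y^i(x,a,x')+\theta(N(x))\,Y^i(x,a,x')^2\Big].$$

The quadratic term will later control the fluctuations of the sample path.

**Lemma 4.** *There is an $h\in\mathcal K$ with the following two properties.*

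(i) *$h(x)\cdot F(x,a)\ge0$ for all $x$ and all $a\in B_x$.*

(ii) *If $|h(x)|<2R(N(x))$, then there is a probability vector $(f_{xa})$ on $B_x$ such that $\sum_af_{xa}F(x,a)\le0$.*

**Proof.** For $h\in\mathcal K$, let $\hat h(x)$ be the point nearest to the origin in the closed convex set

$$\operatorname{conv}\{h(x)+F(x,a):a\in B_x\}+\mathbb R^I_+ .$$

The point $\hat h(x)$ is nonnegative, and it depends continuously on the finitely many vectors $h(x)+F(x,a)$. Let $\Phi h(x)$ be the radial projection of $\hat h(x)$ onto the ball of radius $2R(N(x))$.

The set $\mathcal K$ is convex and compact in the product topology. By (5), the terms in brackets in the definition of $F(x,a)$ are bounded uniformly in $x'$ and $h$. Hence $\Phi$ is continuous, by bounded convergence. Let $h$ be a fixed point of $\Phi$, which exists by Fact 2.

Write $h(x)=s\hat h(x)$ with $0<s\le1$. The nearest-point property gives $\hat h(x)\cdot(h(x)+F(x,a))\ge|\hat h(x)|^2$. Therefore

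$$h(x)\cdot(h(x)+F(x,a))\ge s|\hat h(x)|^2\ge|h(x)|^2,$$

which is i. Under the hypothesis of ii we have $h(x)=\hat h(x)$. Thus $h(x)$ dominates a convex combination of the vectors $h(x)+F(x,a)$, which is the assertion. ∎

## 4. THE COUNTABLE CASE

Let $h$ be the function given by Lemma 4. The following proposition is the central step. It shows that statement ii of the lemma applies at every state.

**Proposition 3.** *For every state $x$, we have $|h(x)|<2R(N(x))$.*

**Proof.** For a fresh history $y$ ending in $x$, define

$$J(y):=|h(x)|^2-2h(x)\cdot w(y)-R(\tau(y))^2 .$$

We will show that $J\le0$. Draw $a$, $x'$ and $y^*$ as in Lemma 3, and abbreviate

$$h:=h(x),\quad\Delta:=h(x')-h(x),\quad w:=w(y),\quad w^*:=w(y^*),\quad\tau:=\tau(y).$$

Since $R(\tau+1)\le2R(\tau)$, the bounds (6) give

$$|\xi|^2\le4IG(\tau+1)^2\le\epsilon R(\tau)/5,\qquad|w^*|^2\le\epsilon R(\tau)/5. \tag{9}$$

We have $\theta(N(x))\,h^i\le1/8$ for each $i$, and $|Y|^2\le2|\Delta|^2+2|\xi|^2$. Averaging statement i of Lemma 4 over $a$ therefore yields

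$$h\cdot E\Delta\ge-h\cdot E\xi-\tfrac14E|\Delta|^2-\tfrac14E|\xi|^2 .$$

Since $h\ge0$ and $\sum_ih^i\ge|h|$, inequality (7) gives

$$-h\cdot E\xi\ge\epsilon|h|+h\cdot(Ew^*-w).$$

Combining these two inequalities with (9), we obtain

$$\begin{aligned}
&E\big[|h+\Delta|^2-2(h+\Delta)\cdot w^*\big]-\big(|h|^2-2h\cdot w\big)\\
&\qquad=E|\Delta|^2+2h\cdot E\Delta-2h\cdot(Ew^*-w)-2E[\Delta\cdot w^*]\\
&\qquad\ge2\epsilon|h|+E\big[\tfrac12|\Delta|^2-2\Delta\cdot w^*\big]-\tfrac12E|\xi|^2\\
&\qquad\ge2\epsilon|h|-2E|w^*|^2-\tfrac12E|\xi|^2\\
&\qquad\ge2\epsilon|h|-\tfrac12\epsilon R(\tau).
\end{aligned}$$

The function $R$ has Lipschitz constant at most $\epsilon^2/256$, so

$$R(\tau(y^*))^2-R(\tau)^2\le R(\tau+1)^2-R(\tau)^2\le\tfrac12\epsilon R(\tau).$$

Consequently,

$$E[J(y^*)]\ge J(y)+2\epsilon|h|-\epsilon R(\tau). \tag{10}$$

Suppose that $J(y)>0$. Since $h\cdot w\ge0$, we then have $|h|>R(\tau)$ and $|h|\ge\sqrt{J(y)}$. By (10), some value $y_1$ of $y^*$ satisfies $J(y_1)\ge J(y)+\epsilon\sqrt{J(y)}$. Repeating the argument, we obtain fresh histories $y_1,y_2,\dots$ with

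$$\tau(y_k)\le\tau+k,\qquad J(y_{k+1})\ge J(y_k)+\epsilon\sqrt{J(y_k)} .$$

Then $J(y_k)\to\infty$, and $\sqrt{J(y_k)}$ eventually increases by at least $\epsilon/3$ at each step. But $h\in\mathcal K$ implies that

$$\sqrt{J(y_k)}\le2R(\tau+k)=o(k).$$

This contradiction shows that $J\le0$.

Finally, take $y=y_x$, and evaluate $R$ and $G$ at $N(x)$. The inequality $|h|^2\le R^2+2|h||w|$, together with (6), gives

$$|h|\le R+2|w|\le R+4\sqrt I\,G<2R.\qquad∎$$

By Lemma 4 and Proposition 3, there is a stationary policy $\mathbf f$, supported on the sets $B_x$, such that the variables $Y^i_n:=Y^i(X_n,A_n,X_{n+1})$ satisfy

$$E_{\mathbf f}\big[Y^i_n+\theta(N(X_n))(Y^i_n)^2\,\big|\,\mathcal F_n\big]\le0. \tag{11}$$

Under $\mathbf f$, the process never enters a discarded state. It may, however, reach states with large $N$ much sooner than it does under $\mathbf u$. The term $\epsilon D$ in the modified costs limits this effect.

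**Proposition 4.** *For each $i$, we have $\limsup_nZ^i_n/n\le3\epsilon$, $P_{\mathbf f}$-almost surely.*

**Proof.** We omit the index $i$. By (5), (6) and the definition of $\mathcal K$,

$$|Y_n|\le2G+2R(N+G+1)\le5R,$$

where $N=N(X_n)$ and the unmarked $G$ and $R$ are evaluated at $N$. Thus $\theta(N(X_n))|Y_n|\le1$. On the event $N(X_n)\le m$ we have $\theta(m)\le\theta(N(X_n))$, and (11) gives

$$E_{\mathbf f}[e^{\theta(m)Y_n}\mid\mathcal F_n]\le1+\theta(m)\,E_{\mathbf f}[Y_n+\theta(m)Y_n^2\mid\mathcal F_n]\le1 .$$

Let $M_n:=Y_1+\dots+Y_n$, and let $\sigma_m$ be the first epoch $n$ with $N(X_n)>m$. Then $\exp(\theta(m)M_{\min(n,\sigma_m-1)})$, $n\ge0$, is a supermartingale. For $m\ge16$, Fact 1 yields

$$P_{\mathbf f}\big(M_n\ge\epsilon^2m/8\text{ for some } n<\sigma_m\big)\le e^{-\theta(m)\epsilon^2m/8}=(\log m)^{-2}.$$

These bounds are summable along the powers of 2. Hence, almost surely, for every sufficiently large power of two $m$,

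$$M_n<\epsilon^2m/8\quad\text{for all } n<\sigma_m. \tag{12}$$

On the other hand, $D(x,x')\ge N(x')-N(x)$ and $h\ge0$. With $C:=\epsilon N(X_1)+h(X_1)$, it follows that

$$M_n\ge Z_n-2\epsilon n+\epsilon N(X_{n+1})-C. \tag{13}$$

If $\sigma_m$ is finite, apply (12) and (13) with $n=\sigma_m-1$. Since $Z_n\ge-n$, we obtain $3n\ge7\epsilon m/8-C$. Therefore $\sigma_m>\epsilon m/4$ for every sufficiently large power of two $m$.

Now let $n$ be large, and choose a power of two with $4n/\epsilon\le m<8n/\epsilon$. Then $n<\sigma_m$, so (12) and (13) give

$$Z_n\le\epsilon^2m/8+2\epsilon n+C\le3\epsilon n+C.\qquad∎$$

Since $\epsilon$ is arbitrary, Propositions 2 and 4 establish the main result.

**Theorem 1.** *Let $S$ be countable and $B$ finite. Suppose that some policy has a reserve of size $o(\sqrt{n/\log\log n})$, in the sense of Definition 2. Then for every $\epsilon>0$ there is a stationary policy $\mathbf f$ such that*

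$$P_{\mathbf f}\Big(\limsup_{n\to\infty}\frac1n\sum_{m=1}^nc^i(X_m,A_m)\le\alpha_i+\epsilon\ \text{ for } i=1,\dots,I\Big)=1 .$$

*The statement is false if $o$ is replaced by $O$, even when $I=2$.*

**Remark.** The bound on the reserve may depend on the initial state, and $\mathbf q$ may charge every state. Thus, if the hypothesis holds from each initial state separately, a single stationary policy serves all initial states.

## 5. THE OPTIMIZATION PROBLEM

We now add a reward $r$ with $|r|\le1$, and write

$$\bar r:=\liminf_{n\to\infty}\frac1n\sum_{m=1}^nr(X_m,A_m).$$

As in Ross and Varadarajan (1989), a policy $\mathbf f$ is *$\epsilon$-optimal* if it satisfies (1) and there is a number $t$ with two properties: $\bar r\le t$ almost surely under every policy that satisfies (1), and $\bar r\ge t-\epsilon$ almost surely under $\mathbf f$.

Say that a function $v$ on $S$ is *subcritical* if, for each $x$, the supremum of $|v|$ over the states that can be reached from $x$ within $n$ steps is a subcritical sequence. For $\lambda=(\lambda_0,\dots,\lambda_I)\ge0$, put

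$$r_\lambda:=\lambda_0r-\sum_{i=1}^I\lambda_id^i .$$

The following condition replaces the communicating assumption. It involves only unconstrained problems.

**Condition C.** For each $\lambda\ge0$ there is a number $\rho(\lambda)$ such that, for every $\delta>0$, some subcritical function $v$ satisfies

$$\Big|\max_a\Big\{r_\lambda(x,a)+\sum_{x'}P_{xax'}v(x')\Big\}-v(x)-\rho(\lambda)\Big|\le\delta\quad\text{for all } x. \tag{14}$$

Condition C holds whenever the Lagrangian optimality equations have bounded solutions. In particular, it holds for every finite communicating MDP (Puterman 1994). It allows every state to be transient under every policy.

**Theorem 2.** *Suppose that Condition C holds, and that for some $\nu\in(0,1]$ some policy satisfies* (1) *with each $\alpha_i$ replaced by $\alpha_i-\nu$. Then for every $\epsilon>0$ there is a stationary policy that is $\epsilon$-optimal from every initial state, with*

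$$t=\inf\{\rho(\lambda):\lambda\ge0,\ \lambda_0=1\}.$$

**Proof.** Summing (14) shows that $\rho(\lambda)$ is the limit of the optimal $n$-step expected averages of $r_\lambda$, from any initial state. Hence $\rho$ is continuous and positively homogeneous, and $t\le1$.

Let $v$ satisfy (14). Then $|v(X_n)|\le H_n(X_1)$ for subcritical sequences $H_n(x)$; let $\hat H_n(x)$ be given by Lemma 1. Under any policy, $v(X_n)+\hat H_n(X_1)$ is a subcritical reserve for the cost $r_\lambda-\rho(\lambda)-2\delta$. By Proposition 1, every policy therefore satisfies

$$\limsup_{n\to\infty}\frac1n\sum_{m=1}^nr_\lambda(X_m,A_m)\le\rho(\lambda)\quad\text{almost surely}. \tag{15}$$

Apply (15) along a minimizing sequence of multipliers with $\lambda_0=1$. It follows that $\bar r\le t$ almost surely under every policy that satisfies (1).

Applied to the strictly feasible policy, (15) gives $\rho(\lambda)\ge-\lambda_0+\nu\sum_{i\ge1}\lambda_i$. In particular, $t\ge-1$. Homogeneity and continuity give $\rho(\lambda)\ge\lambda_0t$. Averaging these two inequalities with weights $s:=\min\{1,\epsilon/3\}$ and $1-s$, we obtain

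$$\rho(\lambda)\ge\lambda_0(t-2s)+s\nu\sum_{i\ge1}\lambda_i. \tag{16}$$

Introduce $I+1$ new costs, $e^0:=t-2s-r$ and $e^i:=d^i+s\nu$ for $i\ge1$. They are bounded by 4 in absolute value, and (16) says that $\lambda\cdot e\le\rho(\lambda)-r_\lambda$.

Put $\delta:=s\nu/8$. Choose a finite set $\Lambda$ of probability vectors in $\mathbb R^{I+1}$ such that every probability vector is within $\ell^1$-distance $\delta$ of $\Lambda$. For $\lambda\in\Lambda$, let $v_\lambda$ satisfy (14), and let $\mathbf p_\lambda$ be a pure stationary policy that attains the maximum in (14).

Fix an initial state. Let $H_n\ge1$ be a nondecreasing subcritical bound for all of the $|v_\lambda|$ on the states reachable within $n$ steps. Put $T(n):=\lceil2H_{2n}/\delta\rceil$. This sequence is subcritical, so $T(n)\le n$ for all $n$ from some epoch $n_1$ on.

Suppose that $\mathbf p_\lambda$ is used for $T(n)$ epochs, beginning at an epoch $n\ge n_1$. By (14), the conditional expected average of $\lambda\cdot e$ over these epochs is at most $\delta+2H_{2n}/T(n)\le2\delta$. Hence, for an arbitrary probability vector $\lambda$, one of the finitely many policies makes this average at most $6\delta$. By the minimax theorem for matrix games, some random choice among these policies, depending on $X_n$, makes the expected average of *every* $e^j$ at most $6\delta$.

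Use this random choice on the consecutive periods defined by $n_{k+1}:=n_k+T(n_k)$. By Lemma 1, the resulting policy has a subcritical reserve for the costs $e^j-7\delta$. Theorem 1, applied with an initial distribution of full support, gives a stationary policy under which each average of $e^j$ has upper limit at most $8\delta=s\nu$, almost surely from every initial state. This policy satisfies (1), and it has $\bar r\ge t-3s\ge t-\epsilon$. ∎

## 6. GENERAL STATE SPACES

In this section $S$ and $B$ are standard Borel spaces, and the costs and the law of motion are measurable. When the reserve is bounded, the fixed point can be replaced by a formula. For $0<\beta<1$, disintegrate the discounted occupation measure of $\mathbf u$ as

$$z(dx,da):=\sum_{n\ge1}\beta^{n-1}P_{\mathbf u}(X_n\in dx,A_n\in da)=z(dx)\,f(da\mid x). \tag{17}$$

The stationary policy $\mathbf f$ is known to reproduce the expected discounted costs of $\mathbf u$ (Derman and Strauch 1966 give the underlying argument; see also Borkar 1988 and Laroche, Tachet des Combes and Buckman 2022). We show that it also reproduces the long-run sample-path guarantees. The device of bounding an exponential moment through a quadratic form is familiar from Chernoff bounds for Markov chains (Lezaud 1998).

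**Theorem 3.** *Suppose that $\mathbf u$ has a reserve bounded by a constant $H\ge1$. Let $\epsilon\in(0,1]$, and define $\mathbf f$ by* (17) *with $\beta=(1+\epsilon^2/(64H^2))^{-1}$. Then for every $i$ and every $s>0$,*

$$P_{\mathbf f}\big(Z^i_n\ge\epsilon n+s\text{ for some } n\big)\le3\exp\big(-\epsilon s/(32H^2)\big).$$

*In particular, $\mathbf f$ satisfies* (1) *with each $\alpha_i$ replaced by $\alpha_i+\epsilon$.*

**Proof.** We omit the index $i$. Put $\theta:=\epsilon/(32H^2)$ and $\eta:=\theta\epsilon/4=8\theta^2H^2$, so that $1/\beta=1+2\eta$. Let

$$\gamma(x,a):=1+\theta(d(x,a)-\epsilon/2),\qquad\gamma_n:=\gamma(X_n,A_n).$$

Since $\log(1+b)\ge b-b^2$ for $|b|\le1/2$, we have $\gamma\ge e^{\theta(d-\epsilon)}$. Define

$$\Gamma\varphi(x):=\int f(da\mid x)\,\gamma(x,a)\int P(dx'\mid x,a)\,\varphi(x'),$$

and let $\varphi^{(0)}:=1$ and $\varphi^{(k)}:=\max\{1,\Gamma\varphi^{(k-1)}\}$. Each of these functions is bounded, and they increase with $k$. Under $\mathbf f$, the process $\gamma_1\cdots\gamma_n\,\varphi^{(k-n)}(X_{n+1})$, $0\le n\le k$, is a supermartingale. By Fact 1, it suffices to prove that $\int\varphi^{(k)}d\mathbf q\le3$ for every $k$.

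Fix $k$, and put $\varphi:=\varphi^{(k)}$ and $\psi:=\varphi-1$. Since $\varphi\le\max\{1,\Gamma\varphi\}$, we have $\psi\,(\varphi-\Gamma\varphi)\le0$. Write $\varphi_n:=\varphi(X_n)$ and $\psi_n:=\psi(X_n)$. Integrating against $z$ and using (17), we get an inequality for the *original* policy:

$$\sum_{n\ge1}\beta^{n-1}E_{\mathbf u}[\psi_n(\varphi_n-\gamma_n\varphi_{n+1})]\le0. \tag{18}$$

With $\Delta_n:=\psi_{n+1}-\psi_n$ and $\mu_n:=\psi_n\varphi_n\ge\psi_n^2$, the term in brackets equals

$$\tfrac12(\psi_n^2-\psi_{n+1}^2)+\tfrac12\Delta_n^2+2\eta\mu_n-\theta d_n\mu_n-\theta(d_n-\epsilon/2)\psi_n\Delta_n .$$

By (3) and the identity $\mu_{n+1}-\mu_n=(1+2\psi_n)\Delta_n+\Delta_n^2$,

$$-E_{\mathbf u}[d_n\mu_n]\ge E_{\mathbf u}[\mu_{n+1}W_{n+1}-\mu_nW_n]-HE_{\mathbf u}\big[(1+2\psi_n)|\Delta_n|+\Delta_n^2\big].$$

Put $V_n:=\frac12\psi_n^2-\theta\mu_nW_n$. The $n$th expectation in (18) is then at least

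$$E_{\mathbf u}\Big[V_n-V_{n+1}+2\eta\psi_n^2+(\tfrac12-\theta H)\Delta_n^2-\theta H(1+\tfrac72\psi_n)|\Delta_n|\Big].$$

We have $\theta H\le1/32$ and $(1+\frac72\psi_n)^2\le\frac{53}{4}(1+\psi_n^2)$. Minimizing over $|\Delta_n|$, we see that the last two terms sum to at least $-8\theta^2H^2(1+\psi_n^2)=-\eta(1+\psi_n^2)$. Moreover,

$$\sum_{n\ge1}\beta^{n-1}(V_n-V_{n+1})=V_1-2\eta\sum_{n\ge2}\beta^{n-1}V_n\ge V_1-\eta\sum_{n\ge1}\beta^{n-1}\psi_n^2 .$$

Substituting in (18) gives $E_{\mathbf u}[V_1]\le\eta/(1-\beta)\le1$. Since $V_1\ge(15\psi_1^2-\psi_1)/32$, Jensen's inequality yields $E_{\mathbf u}[\psi_1]<2$, as required. ∎

The bound does not depend on the number of states, actions or constraints. This makes it applicable to belief processes. Consider an MDP with finitely many hidden states, actions and observations, in which the costs depend on the hidden state $K_n$ and the action. Let $b_n$ be the conditional distribution of $K_n$ given the past actions and observations. For the unconstrained expected average reward, K. Chatterjee, Saona and Ziliotto (2022) showed that finite memory is nearly optimal. For sample-path constraints we obtain the following, with no assumption on the model.

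**Corollary 1.** *If some policy based on the observations satisfies* (1), *then for every $\epsilon>0$ there is a policy of the form $f(a\mid b_n)$ that satisfies* (1) *with each $\alpha_i$ replaced by $\alpha_i+\epsilon$.*

**Proof.** Let $\mathcal U$ be the finite family of sets that occur with positive probability as the support of some $b_n$ under the given policy. For each $U\in\mathcal U$, fix an observed history of positive probability that leads to $U$, and let $\mathbf u_U$ be the continuation of the policy after that history. Then $\mathbf u_U$ satisfies (1) from each hidden state in $U$. By Fatou's Lemma, there is a $T$ such that the expected $T$-step average of each $d^i$ under $\mathbf u_U$ is at most $\epsilon/2$, for every $U\in\mathcal U$ and every initial hidden state in $U$.

Define a new policy: observe the support $U$ of the current belief, follow $\mathbf u_U$ for $T$ epochs, and repeat. The support at the end of a period is determined by $U$ and by the intervening actions and observations, so it again belongs to $\mathcal U$. Regard $(K_n,b_n)$ as the state, and include the hidden states and the observations in $\mathcal F_n$. By Lemma 1, the new policy has a bounded reserve for the costs $d^i-\epsilon/2$. Theorem 3 then gives a stationary policy that meets the constraints to within $\epsilon$.

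Given the observed history, $K_n$ has distribution $b_n$ and is independent of $A_n$. The measure (17) therefore factors as $z(k,b,a)=b(k)\,z(b,a)$. Hence the stationary policy can be taken to depend on $b$ alone. ∎

## 7. DISCUSSION AND CONCLUSION

In a finite communicating MDP, the costs incurred in passing from one mode of operation to another are bounded, and stationary policies are nearly optimal. Theorem 1 shows that such costs may be unbounded and that recurrence can be dispensed with entirely. What matters is the growth of the reserve. A policy meets its constraints when its reserve is $o(n/\log\log n)$. It can be made stationary, at an arbitrarily small loss, when the reserve is of smaller order than the square root of that rate, and the square root cannot be improved.

Three questions remain open.

First, Theorem 1 uses a countable state space, while Theorem 3 uses a bounded reserve. We do not know whether the threshold (2) holds on arbitrary Borel spaces.

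Second, the policy of Theorem 1 comes from a fixed-point theorem, and we have no efficient procedure for computing it. The policy of Theorem 3, by contrast, is given by the formula (17).

Third, both theorems relax the constraints by $\epsilon$. Theorem 2 removes the relaxation under strict feasibility. We do not know whether a subcritical reserve by itself implies that a stationary policy meets the constraints exactly.
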